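# LIMITS OF CAUSAL STRUCTURE SHIFT CERTIFICATION VIA BOUNDED FACTORS OF LOG-CONCAVE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reported causal structure shift asserts that an edge exists in one environment and is negligible in another. Identifiability does not tell us whether such reports can carry an error guarantee. We study this question for additive noise models with an unknown common causal order, continuous mechanisms bounded by a known constant, and unknown positive log-concave noise densities. No smoothness bound is imposed. Under an edgewise noise condition, all edges can be recovered asymptotically with finite-sample family-wise error control. An identifiable model with kinked noise shows that some condition is needed. Under the same condition, we find the exact threshold for the tolerance $\tau$ below which an absent edge's strength can be certified to lie. It is the supremum of the variances of the bounded convolution factors of the target's noise that have a log-concave cofactor and respect the mechanism bound. When the target's mechanism uses at most half of that bound, the optimal sample size as $\tau\to0$ is $\Theta(\tau^{-2})$ for Laplace noise, $\exp\Theta(\tau^{-2})$ for Gaussian noise, and infinite for Gumbel noise.

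## 1 INTRODUCTION AND RELATED WORK

This paper asks when a *causal structure shift* can be reported with a guarantee. Suppose that one protein is found to influence another in untreated cells, but not after a drug is applied. The drug may have removed the link, or the second analysis may have missed it. Ruling out the second explanation takes an upper confidence bound on the strength of the link, and the bound must remain valid although the causal order was learned from the same data.

Anonymous (2026) prove that structure shifts are identifiable in additive noise models (ANMs) with bounded $C^1$ mechanisms and log-concave noise, provided that parent noises have a kink or a super-exponential tail. Their result extends a line of population-level theory (Zhang & Hyvärinen, 2009; Peters et al., 2014). Their algorithm, STORM, estimates a common order and then tests each candidate parent. They leave open both family-wise error control after order selection and the sample size that reliable shift detection requires. We determine what any method can achieve on these questions when mechanisms are bounded but arbitrarily rough.

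Existing tests of parenthood and residual independence are calibrated through accurate regression estimates (Lundborg et al., 2024; Wornbard et al., 2026). Without regularity assumptions, the general results are negative. Conditional independence has no valid test with nontrivial power (Shah & Peters, 2020), although equicontinuity of conditional laws restores testability (Boeken et al., 2026). The closest result to ours is due to Zhang & Janson (2020), whose measure of variable importance equals STORM's edge strength. They show that a model-free upper confidence bound must overshoot it by the whole noise variance. For Gaussian regression with a known noise level, honest confidence balls of squared radius $n^{-1/2}$ exist without smoothness (Li, 1989), but uncertainty about the noise level destroys this (Baraud, 2004). In our setting the entire noise law and the causal order are unknown. We identify exactly which part of the noise variance is an unavoidable overshoot.

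**Contributions.** All results concern ANMs with a common order, continuous mechanisms bounded by a known $B$, and positive log-concave noise densities (Assumption 1).

- **Error Control after Order Selection (§3.2).** One detector controls the family-wise error at every sample size. It recovers all edges asymptotically if each edge has, in some environment, a child with a super-exponential noise tail or a parent whose noise has no nonconstant bounded factor (Theorem 1). A kink is not enough (Proposition 1).
- **An Exact Threshold for Shifts (§3.2).** Under that edgewise condition, a shift can be certified at tolerances above an explicit constant $\kappa$. Below $\kappa$, power never exceeds the level (Theorem 2).
- **Optimal Sample Sizes (§3.3).** If also the target's mechanism is bounded by $B/2$, Laplace noise needs $\Theta(\tau^{-2})$ observations and Gaussian noise of variance $\sigma^2$ needs $\exp\Theta(B^2\sigma^2/\tau^2)$. For Gumbel and logistic noise, $\kappa>0$ (Theorem 3).

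## 2 PROBLEM SETUP

**Notations.** The nodes are $V=[d]$ and the environments are $e\in[E]$. Environment $e$ has a DAG with edge set $\mathcal E^e$ and parent sets $\mathrm{pa}_e(j)$. A *valid common order* $\pi$ is a topological order of all these DAGs, and $P_\pi(j)$ is the set of nodes before $j$. We write $\mathrm{TV}$ for total variation and $d_K$ for the uniform distance between distribution functions. A log-concave density $q$ has a *super-exponential tail* if the slope of $\log q$ is unbounded in at least one direction.

**Causal models across environments.** We observe $n$ independent draws from each environment of a model $M$:

$$X_j^e=f_j^e\big(X^e_{\mathrm{pa}_e(j)}\big)+N_j^e,\qquad j\in V. \tag{1}$$

**Assumption 1** (Model class). *A valid common order exists. Each $f_j^e$ is continuous, is nonconstant in each parent, and satisfies $|f_j^e|\le B$. The noises are independent and centered, with positive log-concave densities $q_j^e$.*

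Let $\mathcal M_B$ be the class of these models. Its subclass $\mathcal M_B^\star$ requires $C^1$ mechanisms, and requires every noise density to be $C^1$ off a finite set and to have a kink or a super-exponential tail. Every model in $\mathcal M_B^\star$ satisfies the identifiability conditions of Anonymous (2026).

We use their measure of edge strength. For $k\to j\in\mathcal E^e$, put

$$\Delta^e_{j,k}(M):=\max_\pi\ \mathbb E\Big[\mathrm{Var}\big(f_j^e\mid X^e_{P_\pi(j)\setminus\{k\}}\big)\Big], \tag{2}$$

where $\pi$ ranges over valid common orders. Absent edges have strength zero.

**Definition 1** (Valid detector). *A detector outputs edge reports and shift reports. The edge report $(k\to j;e)$ is correct if $k\to j\in\mathcal E^e$. The shift report $(k\to j;e_1,e_2)$ is correct at tolerance $\tau>0$ if $k\to j\in\mathcal E^{e_1}$ and $\Delta^{e_2}_{j,k}<\tau$. The detector is $(\alpha,\tau)$-valid if, under every $M\in\mathcal M_B$, the probability of any incorrect report is at most $\alpha$.*

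The tolerance forgives a detector for treating a very weak edge as absent. Our results depend on how much of the noise could be an unnoticed bounded signal.

**Definition 2** (Bounded factor). *A bounded random variable $A$ is a bounded factor of a density $q$ if $A+Z\sim q$ for some independent $Z$ with a log-concave density. The density is rigid if all its bounded factors are constant. With $I_j^e:=[-B-\inf f_j^e,\ B-\sup f_j^e]$, define*

$$\kappa_j^e:=\sup\{\mathrm{Var}\,A:\ A\text{ is a centered bounded factor of }q_j^e\text{ with values in }I_j^e\}. \tag{3}$$

Gaussian densities are rigid by the theorem of Cramér (1936). Laplace densities are rigid by Lemma 3 in the appendix.

## 3 MAIN RESULTS

### 3.1 Overview of Methodology

Our detector inverts goodness-of-fit tests, following the idea of Donoho (1988). It does not know the order or the noise laws. Split each sample into two parts of size $n'=\lfloor n/2\rfloor$.

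**Edge certification.** Let $\mathcal C_1$ consist of the models in $\mathcal M_B$ whose law in every environment is at $d_K$-distance less than $r_n$ from the empirical law of the first part. By the Vapnik–Chervonenkis inequality, we can choose $r_n\to0$ so that $\mathcal C_1$ misses the true model with probability at most $\alpha/(4n)$. Report the edges shared by all members of $\mathcal C_1$. If $\mathcal C_1$ is empty, report nothing.

**Shift certification.** On the first part, regress each node on its reported parents by any method, obtaining $\widehat f_j^e$ with values in $[-B,B]$. On the second part, compute the empirical law of each residual $X_j^e-\widehat f_j^e$. Let $\mathcal C_2$ consist of the members of $\mathcal C_1$ under which every residual has a law at $d_K$-distance less than

$$s_n:=\sqrt{\log(8dE/\alpha)/(2n')}$$

from its empirical law. If there are none, set $\mathcal C_2=\mathcal C_1$. Report $(k\to j;e_1,e_2)$ when the edge was reported in $e_1$ but not in $e_2$, and $\Delta^{e_2}_{j,k}<\tau$ throughout $\mathcal C_2$.

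### 3.2 Certifiability Guarantees

**Certifiability of edges.** The detector has power when no competing model comes weakly close to the truth, in line with the general criteria of Genin & Kelly (2017) and Boeken et al. (2026). The difficulty is that the class is not weakly closed: a rapidly oscillating mechanism behaves in the limit like a hidden bounded variable. The following condition prevents such variables from reversing an edge.

**Assumption 2** (Edgewise condition). *For every edge $k\to j$ of $\bigcup_e\mathcal E^e$, some environment $e$ containing it has $q_k^e$ rigid or $q_j^e$ with a super-exponential tail.*

The tail condition is on the child, whereas the identifiability condition of Anonymous (2026) is on the parent.

**Theorem 1** (Certification of edges). *The detector of §3.1 is $(\alpha,\tau)$-valid for every $n\ge2$ and every regression method. If $M\in\mathcal M_B$ satisfies Assumption 2, its edge reports are exactly the edges of $M$ with probability tending to one.*

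*Proof sketch.* In a limit of competing models, the last node is a bounded variable plus independent log-concave noise. Its conditional density at a fixed point is therefore bounded below, whatever the other variables are. An extreme value of a child with a super-exponential tail contradicts this bound. If instead the node's noise is rigid, that noise must be independent of all other variables, which also rules out children. So the competing order is valid. Comparing essential suprema then shows that no true parent can be dropped. The proof is in Appendices B.1 and B.2. □

**Example: a kink is not enough.** Let $X$ have density $\frac14e^{-(|x|-1)_+}$, let $N$ have density $\frac12e^{-|x|}$, and set

$$Y=f(X)+N,\qquad f(x)=\begin{cases}\frac14\sin(\pi x/2),&|x|\le1,\\ \frac14\,\mathrm{sign}(x),&|x|>1.\end{cases} \tag{4}$$

Let this be environment 1, and obtain environment 2 by deleting the edge. For $B\ge1$, the model belongs to $\mathcal M_B^\star$, so the shift is identifiable.

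**Proposition 1** (An identifiable edge that cannot be certified). *Let $B\ge1$. Under this model, for every $n$ and $\tau$, an $(\alpha,\tau)$-valid detector reports the edge $X\to Y$ or its shift with probability at most $\alpha$. This holds even if validity is required only over $\mathcal M_B^\star$.*

Thus no modification of STORM has both uniform family-wise error control and consistency under its identifiability conditions.

**Certifiability of structure shifts.** Certifying that an edge has become negligible involves only the target's noise and the room left by its mechanism.

**Theorem 2** (Exact threshold). *Let $M\in\mathcal M_B$ contain $k\to j$ in $e_1$ but not in $e_2$.*

*(a) If $\tau<\kappa_j^{e_2}$, every $(\alpha,\tau)$-valid detector reports this shift with probability at most $\alpha$, for every $n$.*

*(b) If $\tau>\kappa_j^{e_2}$ and $M$ satisfies Assumption 2, the detector of §3.1 reports it with probability tending to one.*

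*Proof sketch.* For (a), remove a bounded factor from the noise and reinsert it as a rapidly varying function of $X_k$. The data cannot reveal this change, yet the edge is now present in both environments. For (b), the difference between a competing mechanism and the true one converges, along subsequences, to a bounded factor of the noise. The proof is in Appendix B.3. □

**Comparison with a known order.** If the class is restricted to models with a given valid common order, Theorems 1–3 hold without Assumption 2. The obstruction in Proposition 1 is therefore caused entirely by order selection.

### 3.3 Sample Complexity

For a fixed model and shift, let $n_\tau$ be the least $n$ at which some $(\alpha,\tau)$-valid detector reports the shift with probability at least $1-\alpha$.

**Theorem 3** (Sample size). *Let $\alpha\le1/4$. Let $M\in\mathcal M_B$ satisfy Assumption 2 and contain $k\to j$ in $e_1$ but not in $e_2$. Suppose $|f_j^{e_2}|\le B/2$, and write $q=q_j^{e_2}$. The following hold for all sufficiently small $\tau$, with $c,C>0$ depending only on $M$, $B$ and $\alpha$.*

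*(a) If $q$ is Laplace, then $c\tau^{-2}\le n_\tau\le C\tau^{-2}$.*

*(b) If $q$ is Gaussian with variance $\sigma^2$, then*

$$\frac{B^2\sigma^2}{2\tau^2}\le\log n_\tau\le\frac{600\,B^2\sigma^2}{\tau^2}.$$

*(c) If $q=e^{-U}$ with $U''>0$ and $\log U''$ Lipschitz, then $\log n_\tau\ge c\tau^{-1/2}$. If moreover one of the two tails is not super-exponential, then $\kappa_j^{e_2}>0$ and $n_\tau=\infty$.*

The detector of §3.1 attains the order of $n_\tau$ in (a) whenever its regression has mean squared error $O(n^{-1/2})$ with probability at least $1-\alpha/2$. For the order of $\log n_\tau$ in (b), any polynomial rate suffices.

The lower bounds also apply to detectors built with the true regression functions as their estimates, so no orthogonal correction can overcome them. If $M\in\mathcal M_B^\star$, the lower bounds of Theorems 2 and 3 need validity only over $\mathcal M_B^\star$.

## 4 NUMERICAL EXAMPLES

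Table 1 covers the three noise families in the experiments of Anonymous (2026) that satisfy their assumptions. Their identifiability theorem treats the three alike.

Table 1: Models in $\mathcal M_B$ with all noises from one family and $|f_j^{e_2}|\le B/2$.

| Noise | Edges certifiable | $\kappa_j^{e_2}$ | $n_\tau$ as $\tau\to0$ |
|---|---|---|---|
| Laplace | yes | $0$ | $\Theta(\tau^{-2})$ |
| Gaussian | yes | $0$ | $\exp\Theta(\tau^{-2})$ |
| Gumbel | yes | positive | $\infty$ |

The obstructions already matter at moderate tolerances. Take $B=2$ and $|f_j^{e_2}|\le1$.

**Standard Gaussian noise.** Lemma 4 with $b=1$ and $m=3$ gives $\mathrm{Var}\,A>0.15$ and a density ratio within $1.5\times10^{-17}$ of one. By Lemma 2 and (F3), at $\tau=0.15$ every valid detector has power at most $\alpha+0.011$ for all $n\le10^{30}$.

**Centered standard Gumbel noise.** Lemma 5 with $\lambda=L=1$ and $a=2/3$ gives $\kappa_j^{e_2}>0.011$. At $\tau=0.01$, power never exceeds $\alpha$.

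## 5 CONCLUSION

For bounded mechanisms, log-concave noise and an edgewise noise condition, edges can be certified with no smoothness bound and no knowledge of the order. Their disappearance can be certified down to a threshold set by the bounded factors of the noise. Even when that threshold is zero, the cost ranges from polynomial to exponential.

**Limitations.** The detector optimizes over an infinite-dimensional class, and we give no efficient implementation. Its validity is uniform, but its power is established for each fixed model. Assumption 2 is not shown to be necessary, and the case $\tau=\kappa_j^{e_2}$ and the constant in Theorem 3(b) remain open. The Laplace upper bound uses log-concavity of the competing noises. The lower bounds use oscillating mechanisms and do not apply under a known smoothness bound.

## APPENDIX

## A PRELIMINARIES

We use the following standard facts.

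**(F1)** A positive log-concave density on $\mathbb R$ is continuous, has exponentially bounded tails, and is at most the reciprocal of its standard deviation. Its distribution and survival functions are log-concave (see Lovász & Vempala, 2007). Its characteristic function is analytic near $\mathbb R$, so its real zeros are isolated.

**(F2)** If log-concave densities $h_m$ converge in distribution to a density $h$, then $h$ is log-concave and $\int e^{a|x|}|h_m-h|\to0$ for some $a>0$. If $h$ is continuous, the convergence is also uniform (Cule & Samworth, 2010, Proposition 2).

**(F3)** If $|p/q-1|\le\varepsilon$, then $\mathrm{TV}(p^{\otimes n},q^{\otimes n})\le\varepsilon\sqrt{n/2}$. This follows from Pinsker's inequality and $\mathrm{KL}\le\chi^2$.

**(F4)** The empirical law of $n$ independent real observations is at $d_K$-distance at least $s$ from the truth with probability at most $2e^{-2ns^2}$ (Massart, 1990).

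## B PROOFS

### B.1 Nearby Models

Write $\mathrm{dist}(M,M')$ for the largest $d_K$-distance between their laws across environments.

**Lemma 1.** *Let $M\in\mathcal M_B$ satisfy Assumption 2, and let $\varepsilon>0$. There is $r>0$ such that every $M'\in\mathcal M_B$ with $\mathrm{dist}(M,M')<r$ has the following properties.*

*(a) In each environment, $M'$ contains all edges of $M$.*

*(b) If $k\to j$ is absent from $M$ in $e$, then $\Delta^e_{j,k}(M')<\kappa_j^e+\varepsilon$.*

*Proof.* Otherwise there are models $M^m$ with $\mathrm{dist}(M,M^m)\to0$ that all violate the same claim. Pass to a subsequence with constant graphs and a fixed valid common order $\pi$. For (b), take $\pi$ to attain the maximum in Eq. (2). We suppress the environment index.

**Step 1: the limit.** Let $g_j^m$, $Z_j^m$ and $h_j^m$ be the mechanisms, noises and noise densities of $M^m$. Under $M^m$, the vectors $(X,g^m(X),Z^m)$ are tight. Along a subsequence they converge in law to $(X,A,Z)$, where $X$ has its law under $M$ and

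$$X_j=A_j+Z_j,\qquad |A_j|\le B,\qquad Z_j\perp\!\!\!\perp(A_j,X_{P_\pi(j)}). \tag{5}$$

Since $X_j$ has full support, $Z_j$ is unbounded in both directions. The variances of $Z_j^m$ therefore stay away from zero, and (F1) bounds the densities $h_j^m$ uniformly. Hence $Z_j$ has a density $h_j$. By (F2), it is log-concave and centered. Its support is an interval unbounded in both directions, so $h_j$ is positive and continuous, and $h_j^m\to h_j$ uniformly.

**Step 2: $\pi$ is valid for $M$.** Let $R$ be an initial segment of $\pi$ that is ancestral in the union graph of $M$, and let $\ell$ be its last node. We show that $\ell$ has no child in $R$. Then $R\setminus\{\ell\}$ is ancestral, and induction from $R=V$ proves the claim.

Suppose that $\ell\to v$ with $v\in R$, and work in the environment given by Assumption 2. Write $x$ for $x_\ell$ and $u$ for $x_{R\setminus\{\ell\}}$. Under $M$,

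$$p(x\mid u)\propto q_\ell(x-f_\ell(u))\,K(x,u),\qquad K(x,u):=\prod_{w\in R\setminus\{\ell\}}q_w\big(u_w-f_w(x,u)\big). \tag{6}$$

This conditional density is jointly continuous by dominated convergence. By Eq. (5), it equals $\mathbb E[h_\ell(x-A_\ell)\mid u]$ almost everywhere. Hence, for all $x$ and $u$,

$$0<\min_{|a|\le B}h_\ell(x-a)\le p(x\mid u)\le\max h_\ell. \tag{7}$$

First suppose that $q_v$ has a super-exponential tail. Choose $x,x',u$ with $f_v(x,u)\ne f_v(x',u)$. Send $u_v$ to infinity along that tail, keeping the other coordinates fixed. The two values of $f_v$ do not change, so the factor of $v$ in $p(x\mid u)/p(x'\mid u)$ tends to $0$ or $\infty$. All other factors have their arguments in a compact set, because the mechanisms are bounded. The whole ratio thus tends to $0$ or $\infty$, contradicting Eq. (7).

Now suppose that $q_\ell$ is rigid. Then $N_\ell=(A_\ell-f_\ell(X))+Z_\ell$ is an independent sum whose first term is bounded, and hence constant. So $N_\ell\perp\!\!\!\perp X_{R\setminus\{\ell\}}$, and Eq. (6) shows that $K(x,u)$ does not depend on $x$. But $K(x,\cdot)$ is the density of the ANM on $R\setminus\{\ell\}$ obtained by fixing $X_\ell=x$. It determines $f_v(x,\cdot)$ as the conditional mean of $X_v$ given its predecessors in a true order. Thus $f_v$ does not depend on $x$, a contradiction.

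**Step 3: the discrepancy is a bounded factor.** Fix any environment and node $j$. Put $P=P_\pi(j)$ and $D=A_j-f_j(X_P)$, which is defined by Step 2. Then $N_j=D+Z_j$, with $N_j\perp\!\!\!\perp X_P$ and $Z_j\perp\!\!\!\perp(D,X_P)$. Therefore

$$\mathbb Ee^{\mathrm itZ_j}\;\mathbb Ee^{\mathrm itD+\mathrm i\omega^\top X_P}=\mathbb Ee^{\mathrm itZ_j}\;\mathbb Ee^{\mathrm itD}\;\mathbb Ee^{\mathrm i\omega^\top X_P}.$$

By (F1) and continuity, we may cancel the first factor, so $D\perp\!\!\!\perp X_P$. Since $|f_j(X_P)+D|\le B$ and $X_P$ has full support, $D$ takes values in $I_j$. It is centered, so $\mathbb ED^2\le\kappa_j$.

If $k$ is not a parent of $j$ in $M$, then $f_j$ is a function of $X_{P\setminus\{k\}}$. Consequently

$$\Delta_{j,k}(M^m)\le\mathbb E_{M^m}(g_j^m-f_j)^2\longrightarrow\mathbb ED^2\le\kappa_j,$$

and the sequence cannot violate (b).

**Step 4: no parent is lost.** Suppose that $k$ is a parent of $j$ in $M$ but not in $M^m$. Choose $x,x'\in\mathbb R^P$ differing only in coordinate $k$, with $f_j(x')-f_j(x)=4\gamma>0$. Choose a bounded open cube $Q\ni x$, and put $Q'=Q+x'-x$. We take $Q$ small enough that $f_j$ is within $\gamma$ of $f_j(x)$ on $\overline Q$ and within $\gamma$ of $f_j(x')$ on $Q'$.

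Under $M^m$, the density of $X_P$ is $\prod_{w\in P}h_w^m(x_w-g_w^m)$. By Step 1, it is bounded above and away from zero on both cubes, uniformly for large $m$. Also, $g_j^m$ agrees at corresponding points of the cubes. The portmanteau theorem thus gives a finite $C$ such that, for all $t$,

$$\mathbb P(X_P\in Q',\,A_j>t)\le C\,\mathbb P(X_P\in\overline Q,\,A_j\ge t).$$

Take $t=f_j(x)+2\gamma+\operatorname{ess\,sup}D$. The right side is zero, while the left side is positive because $D\perp\!\!\!\perp X_P$. So the sequence cannot violate (a). □

Assumption 2 entered only in Step 2. If a valid common order is given, use it as $\pi$ to obtain (a). By (a), every valid order of a nearby model is valid for $M$, and (b) follows from Step 3.

### B.2 Proof of Theorem 1

By (F4), applied conditionally on the first part, the true model satisfies the inequalities of both stages with probability at least $1-\alpha/(4n)-\alpha/4\ge1-\alpha/2$. On this event all reports are correct.

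With probability tending to one, $M\in\mathcal C_1$. Every member of $\mathcal C_1$ is then within $2r_n$ of $M$. By Lemma 1(a), for large $n$ their shared edges are exactly those of $M$.

The reports are measurable. Indeed, the defining inequalities are strict and continuous in total variation. Whether a confidence set meets a given subclass can therefore be decided on a countable dense subset of that subclass. □

### B.3 Proof of Theorem 2

Hiding randomness at fine scales of a covariate is an established device (Shah & Peters, 2020; Barber, 2020; Zhang & Janson, 2020). Here the construction must stay within the model class.

**Lemma 2** (Hidden edge). *Let $M\in\mathcal M_B$ contain $k\to j$ in $e_1$ but not in $e_2$. Let $A$ be centered, take values in $I_j^{e_2}$, and satisfy $\mathrm{Var}\,A>\tau$. Let $Z$ be independent and centered with a positive log-concave density, and let $\widetilde q$ be the density of $A+Z$. Under $M$, an $(\alpha,\tau)$-valid detector reports the shift with probability at most*

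$$\alpha+\mathrm{TV}\big((q_j^{e_2})^{\otimes n},\widetilde q^{\,\otimes n}\big).$$

*If $M\in\mathcal M_B^\star$, validity over $\mathcal M_B^\star$ suffices.*

*Proof.* Fix $n$ and work in $e_2$. Let $J_i=[i/m,(i+1)/m)$ for $i\in\mathbb Z$. Choose a smooth $\psi:\mathbb R\to[0,1]$ that vanishes near every cell endpoint and satisfies $\mathbb P(\psi(X_k)\ne1)\le1/m$. Draw independent copies $a_i$ of $A$, and set $G=a_i\psi$ on $J_i$. Define $M_G$ by replacing the equation of $j$ in $e_2$ with

$$X_j=f_j(X_{\mathrm{pa}(j)})+G(X_k)+Z.$$

The union graph is unchanged. Since $I_j^{e_2}$ is an interval containing zero, $G$ takes values in it, and $M_G\in\mathcal M_B$.

For a valid common order, put $P=P_\pi(j)$. The law of $X_P$ is unchanged, and the new edge has strength

$$\mathbb E\,G(X_k)^2-\mathbb E\big[\mathbb E[G(X_k)\mid X_{P\setminus\{k\}}]^2\big].$$

Let $m\to\infty$. As a function of $(a_i)$, the first term has mean tending to $\mathrm{Var}\,A$ and variance $O(\sum_i\mathbb P(X_k\in J_i)^2)\to0$. The second term has mean at most

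$$\mathrm{Var}\,A\cdot\mathbb E\sum_i\mathbb P(X_k\in J_i\mid X_{P\setminus\{k\}})^2,$$

which tends to zero because the conditional laws have no atoms. So the strength exceeds $\tau$ with probability $1-o(1)$. By validity, the probability of the report, averaged over $G$, is at most $\alpha+o(1)$.

The $n$ observations of $X_k$ are determined by noises other than that of $j$. With probability $1-o(1)$, they lie in distinct cells at points where $\psi=1$. Given those noises, the $n$ values $G(X_k)+Z$ are then independent with density $\widetilde q$. Hence the averaged law of the data converges in total variation to the law generated by $M$ with $q_j^{e_2}$ replaced by $\widetilde q$. The data are a fixed function of the noises, which gives the bound.

For the last claim, convolve the density of $Z$ with a narrow Gaussian, multiply by a wide Gaussian, normalize and center. The result is smooth and log-concave, has super-exponential tails, and is arbitrarily close in total variation. With this noise, $M_G\in\mathcal M_B^\star$. □

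For Theorem 2(a), apply Lemma 2 to a factor in Eq. (3) with variance above $\tau$. Its cofactor is centered and unbounded in both directions, hence has a positive density, and the total variation term is zero. For (b), combine Theorem 1, the inclusion $\mathcal C_2\subseteq\mathcal C_1$, and Lemma 1(b) with $\varepsilon=\tau-\kappa_j^{e_2}$. □

### B.4 Proof of Proposition 1

Let $\ell(x)=\frac12e^{-|x|}$, so that $\ell-\ell''=\delta_0$. Let $w_y(x)$ be the joint density in Eq. (4), and let $r$ be the density of $Y$.

**The reverse conditionals are Laplace mixtures.** On each side of $[-1,1]$, $w_y$ is a multiple of $e^{-|x|}$, so $w_y-w_y''=0$ there. Inside, $w_y=\frac18\min(e^{f-y},e^{y-f})$. Each branch $u$ satisfies $u''\le u$, because $f'^2+|f''|\le5\pi^2/64<1$. The derivative of $w_y$ jumps downward where the branches cross. It also jumps downward at $\pm1$, since $f'(\pm1)=0$.

Thus $w_y-w_y''$ is a nonnegative measure on $[-1,1]$, and its convolution with $\ell$ is $w_y$. After normalization, $p(\cdot\mid y)=\ell*\nu_y$ for a probability measure $\nu_y$ on $[-1,1]$.

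**The marginal is an admissible noise.** We have $r-r''=\mu$, where $\mu$ is the law of $f(X)$. This law has atoms at $\pm\frac14$, and between them a density of at least $2/\pi>\frac12\ge r$. So $r$ is concave between these points, has downward kinks at them, and is log-linear outside. It is therefore log-concave and piecewise $C^1$. By symmetry it is centered.

**The competing models.** Construct $G$ as in Lemma 2, with $Y$ in place of $X_k$ and with independent $a_i\sim\nu_{i/m}$. In environment 1, let $Y\sim r$ and $X=G(Y)+Z$ with $Z\sim\ell$. Keep environment 2. These models belong to $\mathcal M_B^\star$ and have no edge $X\to Y$.

By the distinct-cell argument, their averaged data law in environment 1 is within $o(1)$ of $n$ independent draws from $r(y)\,p(x\mid\lfloor my\rfloor/m)$. This density converges to $w_y(x)$ pointwise, and hence in total variation by Scheffé's lemma. Validity gives the claim. □

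### B.5 Proof of Theorem 3: Upper Bounds

**Lemma 3** (Stability). *Let $|A|\le b$, and let $Z$ be independent with a positive log-concave density. Suppose that $A+Z$ is within $d_K$-distance $\eta\le\eta_0(b)$ of $q$.*

*(a) If $q(x)=\frac12e^{-|x|}$, then $\mathrm{Var}\,A\le C_b\,\eta$.*

*(b) If $q$ is standard Gaussian, then $\mathrm{Var}\,A\le12b/\sqrt{2\log(1/\eta)}$.*

*Proof of (a).* Let $z_0$ be the median of $Z$. If $z_0>b+1$, then $\mathbb P(A+Z>1)\ge\frac12$, which is impossible for small $\eta$. The same holds on the left. So $|A+z_0|\le T:=2b+1$.

The hazard rate $H$ of $Z$ is nondecreasing by (F1). With $x=T+2b$, conditioning on $A$ gives

$$\mathbb P(A+Z>x+1)\le e^{-H(T+b)}\,\mathbb P(A+Z>x).$$

Comparing both probabilities with Laplace tails yields $H(T+b)\le\lambda:=1+C_b'\eta$. Hence $\mathbb P(Z>y)\ge\frac12e^{-\lambda(y-z_0)}$ for $z_0\le y\le T+b$. The mirrored bound holds for the left tail. Applying these bounds at $\pm T-A$,

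$$e^{-T}+2\eta\ge\mathbb P(|A+Z|>T)\ge e^{-\lambda T}\,\mathbb E\cosh\lambda(A+z_0)\ge e^{-\lambda T}\big(1+\tfrac12\mathrm{Var}\,A\big).$$

Rearranging proves (a).

*Proof of (b).* We use Sapogov's truncation and zero-free disc argument (see Bobkov et al., 2015). Put $T=\sqrt{2\log(1/\eta)}$, $R=T/3$ and $S=A+Z\mathbf 1\{|Z|\le T+b\}$. Since $\mathbb P(|A+Z|>T)\le3\eta$, the distribution function $F$ of $S$ is within $4\eta$ of $\Phi$. Also $|S|\le T+2b$. For complex $|s|\le R$,

$$\big|\mathbb Ee^{sS}-e^{s^2/2}\big|=\Big|s\int e^{sx}(F-\Phi)\,dx\Big|\le8\eta e^{R(T+2b)}+R\int_T^\infty e^{Rx-x^2/2}dx\le9e^{-T^2/6+2bT/3}.$$

For small $\eta$, this is less than $e^{-T^2/18}\le|e^{s^2/2}|$. So $\mathbb Ee^{sS}$ has no zero in the disc, and neither does its factor $\mathbb Ee^{sA}$.

The function $K(s)=\log\mathbb Ee^{sA}$ is therefore analytic there, with $K(0)=0$ and $\mathrm{Re}\,K\le bR$. As $\mathrm{Re}\,K$ has mean zero on the circle,

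$$\frac{R^2}{2}\mathrm{Var}\,A=\frac1\pi\int_0^{2\pi}\mathrm{Re}\,K(Re^{\mathrm i\theta})\,(1+\cos2\theta)\,d\theta\le2bR.\qquad\square$$

Now work on the event of Appendix B.2, with $n$ large enough that the reported parents are the true ones. Suppress $j$ and $e_2$, and put $W=f-\widehat f$ and $\delta^2=\mathbb E_MW^2$. Under $M$, the residual has distribution function $\mathbb E F_q(t-W)$. Since $q$ is Lipschitz, this is within $C\delta^2$ of $F_q(t-\mathbb EW)$.

Take $M'\in\mathcal C_2$ with mechanism $g$. By Lemma 1(a), the parents of $j$ in $M'$ include those in $M$. So under $M'$, the residual is the independent sum of $A=g-\widehat f$ and a log-concave noise, with $|A|\le2B$. After a translation, which we absorb into the noise, its law is within $\eta=2s_n+C\delta^2$ of $q$. Since $\widehat f$ does not use $X_k$, we also have $\Delta_{j,k}(M')\le\mathrm{Var}\,A$.

After rescaling, Lemma 3 bounds this strength by $C\eta$ for Laplace noise and by $24B\sigma/\sqrt{2\log(1/\eta)}$ for Gaussian noise. The choice $\widehat f=f$ gives $O(n^{-1/2})$ and $(24+o(1))B\sigma/\sqrt{\log n}$, which proves both upper bounds. Substituting a general $\delta^2$ proves the claims about fitted regressions. □

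### B.6 Proof of Theorem 3: Lower Bounds

Put $b=B/2$, so that $[-b,b]\subseteq I_j^{e_2}$. Since $\alpha\le1/4$, power $1-\alpha$ requires the total variation term of Lemma 2 to be at least $1/2$.

**Laplace noise.** Take $Z\sim q$. Let $A$ equal each of $\pm b$ with probability $\tau/b^2$, and zero otherwise. Then $\mathrm{Var}\,A=2\tau$. Since $\log q$ is Lipschitz, $|\widetilde q/q-1|\le C\tau$. By (F3), $n_\tau\ge c\tau^{-2}$.

**Gaussian noise.** A Gaussian has no nonconstant bounded factor, but it is exponentially close to a law that has one. Let $\varphi_v$ be the centered Gaussian density of variance $v$. For $w>0$, Poisson summation gives

$$\Theta_v(t):=\sum_{l\in\mathbb Z}w\,\varphi_v(lw-t)=1+2\sum_{l\ge1}e^{-2\pi^2vl^2/w^2}\cos(2\pi lt/w).$$

**Lemma 4.** *Let $m\in\mathbb N$ and $w=b/m\le2/3$. There are independent centered $A$ and $Z$ such that $|A|\le b$, $Z$ has a positive log-concave density,*

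$$\mathrm{Var}\,A=\frac{w^2}{2}\sum_{i=1}^m\operatorname{sech}^2\frac{3(2i-1)w^2}{4},$$

*and $A+Z$ has density $\varphi_1(x)\,\Theta_{2/9}(x/3)/\Theta_{1/3}(0)$.*

*Proof.* Let $S$ take the value $lw$ with probability proportional to $\varphi_{1/3}(lw)$, for $l\in\mathbb Z$. With $\zeta=e^{-3w^2/2}$, the Jacobi triple product reads

$$\sum_{l\in\mathbb Z}\zeta^{l^2}z^l=\prod_{i\ge1}(1-\zeta^{2i})(1+\zeta^{2i-1}z)(1+\zeta^{2i-1}/z).$$

It gives the representation $S=w\sum_{i\ge1}(\xi_i-\xi_i')$ of Kemp (1997), with independent Bernoulli variables $\xi_i,\xi_i'$ of odds $\zeta^{2i-1}$. Let $A$ be the part with $i\le m$ and $S'$ the rest. Let $Z$ be $S'$ plus an independent Gaussian of variance $v=2/3$. The variance formula is immediate. The density formula follows from $\varphi_{1/3}(s)\varphi_{2/3}(x-s)=\varphi_1(x)\varphi_{2/9}(s-x/3)$.

It remains to prove that the density $h$ of $Z$ is log-concave. Let a subscript $\theta$ denote exponential tilting by $e^{\theta x}$, which preserves the independence of summands. The logistic density $\Lambda$ is unimodal with maximum $1/4$, so

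$$\mathrm{Var}\,S'_\theta\le\mathrm{Var}\,S_\theta=w^2\sum_{i\in\mathbb Z}\Lambda\big(\theta w+\tfrac32(2i-1)w^2\big)\le\frac13+\frac{w^2}4\le\frac23v.$$

The tilted density $h_\theta$ is that of $S'_\theta+\mathcal N(\theta v,v)$. Its mean is continuous in $\theta$ and ranges over $\mathbb R$. Given $x$, choose $\theta$ so that this mean is $x$, and put $Q=(S'_\theta-\mathbb ES'_\theta)^2/v$. Using $(u-1)e^{-u/2}\le\frac32u-1$ for $u\ge0$,

$$v\sqrt{2\pi v}\;h_\theta''(x)=\mathbb E\big[(Q-1)e^{-Q/2}\big]\le\tfrac32\mathbb EQ-1\le0.$$

Therefore $(\log h)''(x)=(\log h_\theta)''(x)\le h_\theta''(x)/h_\theta(x)\le0$. □

By scaling, assume $\sigma=1$. As $m\to\infty$, $\mathrm{Var}\,A=(1+o(1))\,bw/2$. Take the largest $m$ with $\mathrm{Var}\,A>\tau$, so that $w=(2+o(1))\tau/b$. The density ratio is uniformly $1+O(e^{-4\pi^2/(9w^2)})$. By (F3),

$$\log n_\tau\ge\frac{8\pi^2}{9w^2}-O(1)=\Big(\frac{\pi^2}{18}+o(1)\Big)\frac{B^2}{\tau^2}.$$

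Since $\pi^2/18>1/2$, this proves the lower bound in (b).

**Smooth strictly log-concave noise.** An exponential tail permits an exact factorization.

**Lemma 5.** *Let $q=e^{-U}$, where $U''>0$, $\log U''$ is $L$-Lipschitz, and $\lambda:=\sup U'<\infty$. For $a>0$, put $p=\frac15e^{-(\lambda+2L)a}$, and let $\xi$ be Bernoulli with odds $p$. Then $a\xi$ is a bounded factor of $q$.*

*Proof.* Define $h(x)=(1+p)\sum_{i\ge0}(-p)^iq(x-ia)$. Then $\int h=1$ and $h(x)+p\,h(x-a)=(1+p)q(x)$. It suffices to show that $h$ is positive and log-concave.

Write $h=(1+p)qG$, where $G=\sum_i(-p)^i\rho_i$ and $\rho_i(x)=q(x-ia)/q(x)$. Put

$$W(x)=\lambda-U'(x)=\int_x^\infty U'',\qquad d_i(x)=U'(x)-U'(x-ia).$$

Convexity of $U$ and the Lipschitz condition give

$$\rho_i\le e^{ia(\lambda-W)},\qquad 0\le d_i\le e^{Lia}\min(iaU'',\,W),\qquad|d_i'|\le e^{Lia}U''.$$

Since $\rho_i''=\rho_i(d_i^2+d_i')$ and $iaWe^{-iaW}\le1$, we obtain $p^i\rho_i\le5^{-i}$ and $p^i|\rho_i''|\le2\cdot5^{-i}U''$. These bounds justify termwise differentiation. As $\rho_0=1$, they give $G\ge3/4$ and $|G''|\le U''/2$. Hence $h>0$ and $(\log h)''\le-U''+G''/G\le-U''/3$. □

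If one tail of $q$ is not super-exponential, reflect if necessary and apply Lemma 5 with $a=b$. Centering the factor gives $\kappa_j^{e_2}>0$, and Theorem 2(a) gives $n_\tau=\infty$ for small $\tau$. The Gumbel and logistic densities satisfy these hypotheses.

In general, take $L>0$ and a large $x_0$, and put $t=U(x_0)$. Define a $C^2$ function $\widetilde U$ that equals $U$ up to $x_0$ and has $\widetilde U''(x)=U''(x_0)e^{-L(x-x_0)}$ beyond it. Then $\log\widetilde U''$ is $L$-Lipschitz and $\sup\widetilde U'=U'(x_0)+U''(x_0)/L$. This supremum is at most $Ct$, because

$$t\ge U'(x_0-1)+\tfrac12e^{-L}U''(x_0),\qquad U'(x_0)\le U'(x_0-1)+e^LU''(x_0).$$

Lemma 5 with $a=1/t\le b$ therefore gives a factor of variance at least $c_1/t^2$ for the normalization of $e^{-\widetilde U}$.

Beyond $x_0$, both $e^{-U}$ and $e^{-\widetilde U}$ are at most $e^{-t-c(x-x_0)}$, and $x_0\le Ct$. So the normalized density is within $Ce^{-t}$ of $q$ in total variation and has mean $O(te^{-t})$. Translating the unimodal density $q$ by $s$ costs at most $|s|\max q$ in total variation. Hence the centered version $\widetilde q$ satisfies $\mathrm{TV}(q,\widetilde q)\le Cte^{-t}$.

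Choose $x_0$ so that $t^2=c_1/(2\tau)$. Lemma 2 and the subadditivity of total variation over products give $n_\tau\ge ce^t/t$, which proves (c). □
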